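\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\sign}{\operatorname{sign}}

\title{Optimal Statistical Query Lower Bounds for Agnostically Learning\\ Intersections of Any Number of Halfspaces with Gaussian Marginals}
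\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Statistical Query (SQ) complexity of agnostically learning intersections of $k$ halfspaces over $\R^n$ to excess error $\eps$ under Gaussian marginals. Hsu, Sanford, Servedio and Vlatakis-Gkaragkounis proved that this task requires $2^{n^{\Omega(1)}}$ queries or tolerance $n^{-\Omega(\log k/\log\log k+1/\eps^2)}$, provided that $k\le 2^{O(n^{0.245})}$ and $\eps\ge n^{-c}$. We remove both restrictions and determine the complexity up to a constant factor in the exponent. With $\ell=\min\{4+\ln k,\sqrt n\}$, it is
\[
\binom{n+\lceil \ell/\eps^2\rceil}{n}^{\Theta(1)}
\]
for every $k$ and every $\eps\le c/\log\ell$, and also for every small constant $\eps$. For the values of $\eps$ in between, our exponents agree up to a factor $O(\log^2\ell)$. In particular, the complexity for convex sets is $n^{\Theta(\sqrt n)}$ at small constant excess error and $2^{\Theta(n)}$ at excess error $n^{-1/4}$. We also strengthen the lower bound with respect to the noise: for $k\le\exp(n^{0.49})$, Massart noise of rate $k^{-0.49}$ already forces even a weak learner to use $2^{n^{0.99}}$ queries or tolerance $n^{-\Omega(\log k)}$. The main idea is to hide the facets of a random polytope one at a time, instead of hiding a subspace that contains all of their normals.
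\end{abstract}

\section{Introduction}\label{sec:intro}

Intersections of halfspaces are among the simplest geometric concepts for which efficient learning is not understood. They range from a single halfspace to an arbitrary convex set as the number $k$ of halfspaces grows. In this paper we ask how hard they are to learn \emph{agnostically}, that is, with arbitrary labels, when the examples are standard Gaussian vectors in $\R^n$.

The best known algorithm is $L^1$ polynomial regression \cite{KKMS}. Klivans, O'Donnell and Servedio \cite{KOS} showed that regression of degree $O(\min\{\log k,\sqrt n\}/\eps^4)$ achieves excess error $\eps$. Pesenti, Slot and Wiedmer \cite{PSW} recently replaced $1/\eps^4$ by $\log(1/\eps)/\eps^2$. These guarantees hold for all $n$, $k$ and $\eps$.

Lower bounds have been sought in the Statistical Query (SQ) model \cite{Kearns}, in which the learner sees only approximate expectations, and which captures polynomial regression. Diakonikolas, Kane, Pittas and Zarifis \cite{DKPZ} proved a lower bound with exponent $\tilde\Omega(\sqrt{\log k}/\eps)$. Hsu, Sanford, Servedio and Vlatakis-Gkaragkounis \cite{HSSV} then showed that a learner needs $2^{n^{\Omega(1)}}$ queries or a query of tolerance
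\[
n^{-\Omega(\log k/\log\log k+1/\eps^2)},\qquad\text{provided that } k\le 2^{O(n^{0.245})}\text{ and }\eps\ge n^{-c}.
\]
This leaves two kinds of gaps. The exponent is smaller than that of the algorithm. Moreover, the underlying reduction needs the hard function to depend on fewer than $\sqrt n$ directions and $\eps$ to be at least $n^{-c}$. No improvement of the degree bound fed into it can therefore reach the regime where the problem is hardest.

We prove a lower bound that has no such restriction, together with a matching upper bound. The \emph{SQ complexity} of a problem is the least $T$ for which $T$ queries of tolerance $1/T$ suffice. Throughout the paper,
\[
\ell:=\min\{4+\ln k,\ \sqrt n\}.
\]

\begin{theorem}[Informal version of Theorems~\ref{thm:main} and~\ref{thm:upper}]\label{thm:informal}
For all large $n$, all $k\ge1$ and all $0<\eps\le c/\log \ell$, the SQ complexity of agnostically learning intersections of $k$ halfspaces to excess error $\eps$ under Gaussian marginals is
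\[
\binom{n+\lceil \ell/\eps^2\rceil}{n}^{\Theta(1)}.
\]
For each sufficiently small constant $\eps$ and all $k\geq 1$, it is $n^{\Theta(\ell)}$.
\end{theorem}

The formula has three regimes. It equals $n^{\Theta(\ell/\eps^2)}$ while $\ell/\eps^2\le n^{0.99}$, it reaches $2^{\Theta(n)}$ at $\eps=\sqrt{\ell/n}$, and it equals $(\ell/(\eps^2n))^{\Theta(n)}$ once $\ell/\eps^2\ge2n$. Theorem~\ref{thm:main} also trades tolerance against the number of queries, up to $2^{\Omega(n)}$ queries. Taking $k$ large gives the SQ complexity of agnostically learning convex sets (Corollary~\ref{cor:convex}).

One range is not fully settled. When $c/\log\ell<\eps=o(1)$, the exponents in our two bounds differ by a factor $O(1/\eps^2)$, which is at most $O((\log\log k)^2)$. There is evidence that the answer changes there: for fixed $\eps$ and large $k$, we show that the $k$-dimensional cube has $L^1$ approximate degree only $O(\log k\cdot\log(1/\eps))$ (Proposition~\ref{prop:cube}).

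Our second result shows that the $n^{\Omega(\log k)}$ bound does not need adversarial labels. For $k\le\exp(n^{0.49})$ it holds when each label is flipped with probability at most $k^{-0.49}$, even if the learner only has to reach error $0.49$ (Theorem~\ref{thm:massart}). With no noise, constant error is achievable in time $\mathrm{poly}(n,k)+k^{O(\log k)}$ \cite{Vempala}.

\subsection{Techniques}

The earlier lower bounds \cite{DKPZ,HSSV} adapt an argument of Dachman-Soled et al.\ \cite{DFTWW} for the Boolean cube. In outline, they:
\begin{enumerate}
\item[(a)] exhibit a low-dimensional intersection of halfspaces with large $L^1$ approximate degree;
\item[(b)] use duality to pass between this property and correlation with a bounded \emph{resilient} function, one that is orthogonal to all low-degree polynomials; and
\item[(c)] hide the resilient function in a random low-dimensional subspace.
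\end{enumerate}
For our main theorem we instead:
\begin{enumerate}
\item[(a$'$)] construct an explicit resilient function $\psi$ of \emph{one} variable that has small variance and correlates with a distant threshold;
\item[(b$'$)] draw the facet normals $w_1,w_2,\dots$ independently from the unit sphere, add up one copy of $\psi$ per facet, and stop the sum when it leaves $[-1,1]$; and
\item[(c$'$)] hide each facet separately, conditionally on the earlier ones.
\end{enumerate}
The stopping rule keeps the labels bounded. Whether the $i$-th term is present depends only on the example and on $w_1,\dots,w_{i-1}$, so this information can be absorbed into the statistical query. What remains is a problem with a single hidden direction, which spherical harmonics handle at every degree. The normals need not be orthogonal, and there may be far more than $n$ of them. We lose a factor equal to the number of facets, which is negligible next to the lower bound.

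Several ingredients come from earlier work. Random polytopes of this kind go back to Nazarov \cite{Nazarov} and appear in the information-theoretic lower bounds of \cite{KOS,DS}. Bounding the response of a fixed query to a random hidden direction follows \cite{DKS,DKRS}, and spherical harmonics were used for SQ lower bounds in \cite{JKMS}. One of our functions $\psi$ multiplies alternating binomial coefficients by a polynomial, as in \v Spalek's dual polynomial for OR \cite{Spalek}. That polynomial is an analogue of Ingham's product of sinc functions \cite{Ingham}. The upper bound uses the wave equation method of Cheeger, Gromov and Taylor \cite{CGT}.

\subsection{Related work}

The closest work is \cite{HSSV}. Its bound is the one recorded for intersections of halfspaces in the recent table of Lange, Marcussen and Vasilyan \cite{LMV}. For convex sets, that table records the SQ lower bound $2^{\Omega(\sqrt n+\log(n)/\eps^2)}$, obtained from \cite{KOS,DKPZ} within their parameter ranges. On the algorithmic side, Tikhonov and Vasilyan \cite{TV} give proper learners with the same exponent of $n$ as \cite{PSW}.

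For a single Gaussian halfspace, cryptographic hardness of agnostic learning is proved in \cite{DKR}, and SQ lower bounds under Massart noise are proved in \cite{DKKTZ}. The use of duality to produce Massart noise in Section~\ref{sec:few} follows the latter paper. The cube theorem of \cite{HSSV} shows hardness of weak learning with exponent $\log k/\log\log k$ for $k=O(n^{0.49})$, with a noise rate that is small on average. In Theorem~\ref{thm:massart} the rate is small at every point. Hardness results for non-Gaussian marginals, such as \cite{Tiegel}, do not apply in our setting.

\subsection{Organization}

Section~\ref{sec:prelims} sets up the two lemmas that turn resilience into SQ hardness. Section~\ref{sec:massart} proves the lower bound for Massart noise. Section~\ref{sec:main} proves the main lower bound, and Section~\ref{sec:upper} proves the matching upper bound. Appendix~\ref{sec:discussion} treats convex sets and the approximate degree of the cube. Appendix~\ref{sec:support} proves the lemmas of Section~\ref{sec:prelims}.

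\section{Preliminaries}\label{sec:prelims}

The letters $c,C$ denote positive absolute constants that may change between occurrences. We always assume that $n$ exceeds a sufficiently large absolute constant. All functions are measurable, and $\clip_B$ denotes truncation to $[-B,B]$.

\subsection{Functions in Gaussian space and on the sphere}

Norms and inner products of functions on $\R^n$ refer to the standard Gaussian measure, and those of functions on $S^{n-1}$ refer to the uniform probability measure. We write $f^{=j}$ for the degree-$j$ part of $f$ in its expansion into Hermite polynomials or spherical harmonics.

\begin{fact}[Hypercontractivity]\label{fact:hyper}
(a) \cite{ODonnell} In Gaussian space, $\sum_j\lambda^j\|f^{=j}\|_2^2\le\|f\|_{1+\lambda}^2$ for $0\le\lambda\le1$, and $\|p\|_4\le3^{d/2}\|p\|_2$ for polynomials $p$ of degree at most $d$.

(b) \cite{Beckner} A spherical harmonic $Y$ of degree $j$ satisfies $\|Y\|_p\le(p-1)^{j/2}\|Y\|_2$ for $p\ge2$.
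\end{fact}

For $w\in S^{n-1}$ and $x\ne0$, let $z(w,x):=\sqrt n\,\ip wx/\|x\|$. If $x$ is fixed and $w$ is uniform, then $z(w,x)$ has density
\[
\rho(z)=c_n(1-z^2/n)^{(n-3)/2}\quad(|z|<\sqrt n),\qquad c_n\to(2\pi)^{-1/2}.
\]
Put $\mu(t):=\int_t^\infty\rho$ and $\beta(t):=\rho(t)/t$. Expanding the logarithm, and using $(\ln\rho)'(z)=-(n-3)z/(n-z^2)$, we obtain for $1\le t\le2n^{1/4}$:
\begin{align}
\rho(z)&=\Theta(e^{-z^2/2})&&\text{if }|z|\le2n^{1/4},\label{eq:gauss}\\
\rho(t+u)&\ge\rho(t)e^{-2t|u|-u^2}&&\text{if }t+|u|\le\sqrt{n/2},\label{eq:lower}\\
\rho(t+u)&\le\rho(t)e^{-tu/2}&&\text{if }u\ge0.\label{eq:upper}
\end{align}
Integrating \eqref{eq:lower} over $[0,1/t]$ and \eqref{eq:upper} over $[0,\infty)$ gives
\begin{equation}\label{eq:mills}
e^{-3}\beta(t)\le\mu(t)\le2\beta(t).
\end{equation}

Let $N_j$ be the dimension of the space of degree-$j$ spherical harmonics. It increases with $j$, and for $j\geq 1$ it satisfies $N_j\ge\binom{n+j-2}{j}$ and $N_j\ge(n/j)^j$. To estimate binomial coefficients we use
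\[
\Lambda(a,b):=a\ln(1+b/a)+b\ln(1+a/b).
\]
This function is increasing and concave in each argument, so multiplying an argument by $\lambda\le1$ leaves at least a $\lambda$ fraction of its value. For positive integers, $e^{\Lambda(a,b)/2}\le\binom{a+b}a\le e^{\Lambda(a,b)}$.

\subsection{Agnostic learning, Massart noise and Statistical Query learning}

For $g:\R^n\to[-1,1]$, let $\cD_g$ be the distribution of $(x,y)\in\R^n\times\{\pm1\}$ with $x$ standard Gaussian and $\E[y\mid x]=g(x)$. A hypothesis $h:\R^n\to\{\pm1\}$ has error $(1-\ip hg)/2$. We identify a set with the function that is $+1$ on it and $-1$ off it. Let $\OPT$ be the infimum of the errors of intersections of at most $k$ halfspaces. An agnostic learner with \emph{excess error} $\eps$ must output a hypothesis of error at most $\OPT+\eps$, for every $g$. We say that $\cD_g$ has \emph{Massart noise of rate $\alpha$} with respect to $f$ if $fg\ge1-2\alpha$ everywhere.

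An SQ algorithm submits functions $\varphi:\R^n\times\{\pm1\}\to[-1,1]$, each with a tolerance $\tau$, and receives a number within $\tau$ of $\E_{\cD_g}\varphi$. It may be adaptive and randomized, and it must succeed with probability at least $2/3$ for every valid way of answering. We use the following standard reduction.

\begin{lemma}\label{lem:sq}
Let $g_0$ and $g_W$ map $\R^n$ to $[-1,1]$, where $W$ is random, and let $\cE$ be a set of values of $W$. Suppose that every $q:\R^n\to[-1,1]$ satisfies
\[
\Pr\big[W\in\cE\text{ and }|\ip q{g_W-g_0}|>\tau\big]\le\delta .
\]
Suppose that an algorithm makes at most $Q$ queries of tolerance at least $\tau$, and that on each $\cD_{g_W}$ with $W\in\cE$ it succeeds in finding $h$ with $\ip h{g_W}>\|g_0\|_1+\tau$. Then $(Q+1)\delta\ge\frac23\Pr[W\in\cE]$.
\end{lemma}

\subsection{One-dimensional resilience and random polytopes}

\begin{definition}
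A bounded function $\psi:\R\to\R$ is \emph{$d$-resilient} if $\int\psi p\rho=0$ for every polynomial $p$ of degree at most $d$.
\end{definition}

Let $W=(w_1,\dots,w_m)$ consist of independent uniform unit vectors, and write $z_i:=z(w_i,x)$. For a threshold $\theta>0$, let $f_W$ be the intersection of the halfspaces $\ip{w_i}x\le\theta$. On the sphere of radius $r=\|x\|$,
\[
f_W(x)=1\iff z_i\le t_r\text{ for all }i,\qquad\text{where }t_r:=\theta\sqrt n/r.
\]
For each fixed $x$, the variables $z_1,\dots,z_m$ are independent with density $\rho$, however large $m$ is. The next lemma takes the place of a hidden subspace.

\begin{lemma}[Hiding facets one at a time]\label{lem:hide}
Let $\psi_r:\R\to[-1,1]$, for $r>0$, be $d$-resilient. Let $\chi_i\in[-1,1]$ be a function of $x$ and $w_1,\dots,w_{i-1}$, and put
\begin{equation}\label{eq:G}
G_W(x):=\sum_{i=1}^m\chi_i\cdot\psi_{\|x\|}(z_i).
\end{equation}
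Then for every $q:\R^n\to[-1,1]$:
\begin{enumerate}
\item[(i)] $\Pr\big[|\ip q{G_W}|>mN_{d+1}^{-1/4}\big]\le mN_{d+1}^{-1/2}$;
\item[(ii)] $\Pr\big[|\ip q{G_W}|>2m(6s/n)^{d/2}\big]\le m(s+1)e^{-s}$ for every positive integer $s$ with $d\le s\le n/100$.
\end{enumerate}
\end{lemma}

\section{Hardness of SQ learning to constant excess error under Massart noise}\label{sec:massart}

This section shows that a vanishing amount of bounded noise already makes weak learning hard.

\begin{theorem}\label{thm:massart}
Let $n$ and $k$ be sufficiently large, with $k\le\exp(n^{0.49})$. Any SQ algorithm that learns intersections of $k$ halfspaces to error $0.49$, under Gaussian marginals and Massart noise of rate $k^{-0.49}$, makes at least $2^{n^{0.99}}$ queries or a query of tolerance $n^{-\Omega(\log k)}$.
\end{theorem}

The order of the exponent is optimal by Theorem~\ref{thm:upper}. For $k\le\sqrt n$ we can still hide a subspace. For larger $k$ we use Lemma~\ref{lem:hide} and the following lemma, which says that a uniformly tiny correction makes a distant threshold resilient. It is used again in Section~\ref{sec:main}.

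\begin{lemma}\label{lem:tail}
Let $1\le t\le2n^{1/4}$ and let $0\le d\le t^2/10^4$ be an integer. There is a function $b$ supported in $[0,t/100]$, depending measurably on $t$, such that $|b|\le Ce^{-0.499t^2}$ and $\one[z>t]-b(z)$ is $d$-resilient.
\end{lemma}

\subsection{Correcting a distant threshold (Proof of Lemma~\ref{lem:tail})}

Let $H=t/(100(d+1))$, and let $L_0,\dots,L_d$ be the Lagrange basis for the nodes $0,H,\dots,dH$. For $0\le j\le d$ and $0\le u<H$, set
\[
b(jH+u):=\frac1{H\rho(jH+u)}\int_t^\infty L_j(z-u)\rho(z)\,dz,
\]
and set $b=0$ elsewhere. A polynomial $p$ of degree at most $d$ satisfies $p(z)=\sum_jL_j(z-u)p(jH+u)$ for every $u$. Averaging over $u$ gives $\int bp\rho=\int_t^\infty p\rho$, which is the claimed resilience.

For $z\ge t$, the inequality $(d+1)^d/d!\le e^d$ gives
\[
|L_j(z-u)|\le\frac{z^d}{H^dj!(d-j)!}\le\frac{(2z/H)^d}{d!}\le(200e)^d(z/t)^d\le e^{6.3d}e^{t(z-t)/4}.
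\]
By \eqref{eq:upper} and then \eqref{eq:gauss},
\[
|b|\le\frac{4e^{6.3d}\rho(t)}{tH\rho(t/100)}\le C\exp\big((0.00063+0.00005-0.5)t^2\big)\le Ce^{-0.499t^2},
\]
where we used $tH\ge c$. \qed

\subsection{Few halfspaces (Proof of Theorem~\ref{thm:massart} for $k\le\sqrt n$)}\label{sec:few}

In this subsection and the next, $\alpha:=k^{-0.49}$ and $d:=\lfloor(\ln k)/10^4\rfloor$.

Define $f:\R^k\to\{\pm1\}$ by $f(x)=2\prod_i(1-a(x_i))-1$, where $a(z)=\one[z>\theta]$ and $\theta$ is chosen so that $f$ has Gaussian mean zero. The Gaussian mean $\nu$ of $a$ satisfies $(1-\nu)^k=1/2$, so $\nu\le1/k$. Take $\lambda=0.001$. By Fact~\ref{fact:hyper}(a),
\[
v:=\sum_{j\ge1}\lambda^j\|a^{=j}\|_2^2\le\nu^{2/(1+\lambda)}\le k^{-1.998}.
\]
Since $f$ is built from a product,
\[
\sum_j\lambda^j\|f^{=j}\|_2^2=4\big[((1-\nu)^2+v)^k-(1-\nu)^{2k}\big]\le4\big[(1+v)^k-1\big]\le8k^{-0.998}.
\]
Let $p$ have degree at most $d$. H\"older's inequality $\|p\|_2\le\|p\|_1^{1/3}\|p\|_4^{2/3}$ and Fact~\ref{fact:hyper}(a) give $\|p\|_2\le3^d\|p\|_1$. Hence
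\[
|\ip fp|\le\sqrt8\,k^{-0.499}\lambda^{-d/2}3^d\|p\|_1\le\alpha\|p\|_1.
\]
By the Hahn--Banach theorem there is $b:\R^k\to[-\alpha,\alpha]$ with $\ip bp=\ip fp$ for all such $p$. The function $g=(f-b)/(1+\alpha)$ is orthogonal to all polynomials of degree at most $d$, and $1-2\alpha\le fg\le1$.

Let $U$ be a uniformly random $k\times n$ matrix with orthonormal rows, and put $g_U(x)=g(Ux)$. Then $\cD_{g_U}$ has Massart noise of rate $\alpha$ with respect to $f(Ux)$. As in \cite{DKPZ}, represent $g^{=j}$ by a symmetric tensor $T_j$ of the same norm. Then
\[
|\ip{g_U}{g_V}|=\Big|\sum_{j>d}\ip{T_j}{(UV^\top)^{\otimes j}T_j}\Big|\le\|UV^\top\|_{\rm op}^{d+1}.
\]
Let $\xi=n^{-0.001}$. The sphere $S^{k-1}$ has a $1/4$-net of size $9^k$, and a coordinate of a uniform point of $S^{n-1}$ exceeds $\xi/2$ with probability at most $e^{-n\xi^2/8}$. So for every fixed $V$ we have $\Pr_U[\|UV^\top\|_{\rm op}>\xi]\le81^ke^{-n\xi^2/8}$.

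Fix $q:\R^n\to[-1,1]$, let $\tau^2=2\xi^{d+1}$, and let $A=\{U:\ip q{g_U}>\tau\}$. If $\Pr[A]>0$, then Cauchy--Schwarz gives
\[
\tau^2\le\big\|\E[g_U\mid U\in A]\big\|_2^2\le\xi^{d+1}+81^ke^{-n\xi^2/8}/\Pr[A].
\]
Thus $\Pr[A]\le e^{-n^{0.995}}$, and the same holds for $-q$. Error $0.49$ means correlation $0.02$, and $\tau=n^{-\Omega(\log k)}$. Lemma~\ref{lem:sq}, with $g_0=0$ and with $\cE$ the set of all $U$, finishes the proof. \qed

\subsection{Many halfspaces (Proof of Theorem~\ref{thm:massart} for $k>\sqrt n$)}

We use the random polytope $f_W$ with $m=k$ and with $\theta$ defined by $(1-\mu(\theta))^k=1/2$. Here $o(1)$ refers to $n\to\infty$, uniformly in $k$. By \eqref{eq:gauss} and \eqref{eq:mills}, $\theta^2=(2+o(1))\ln k$.

Call a radius $r$ \emph{typical} if $|r-\sqrt n|\le n^{0.3}$. In that case $t_r=(1+o(1))\theta$, and Lemma~\ref{lem:tail} gives a $d$-resilient function $\psi_r(z)=\one[z>t_r]-b_r(z)$ with $|b_r|\le k^{-0.998+o(1)}$. Note that $|\psi_r|\le1$ and $\int b_r\rho=\mu(t_r)$. For other radii let $\psi_r=0$.

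\paragraph{The noise.} For $x$ of typical radius $r$, write $\mu=\mu(t_r)$ and define
\[
e_j:=b_r(z_j)-\mu,\qquad M_i:=\prod_{j\le i}\big(1-\mu-\psi_r(z_j)\big)=\prod_{j\le i}\big(\one[z_j\le t_r]+e_j\big).
\]
For fixed $x$, the $e_j$ are independent, have mean zero, and satisfy $|e_j|\le k^{-0.997}$. Call $(x,W)$ \emph{good} if $r$ is typical and $|\sum_{j\le i}e_j|\le k^{-0.495}$ for all $i\le k$. By Gaussian concentration and Hoeffding's inequality,
\[
\Pr[(x,W)\text{ is not good}]\le e^{-cn^{0.6}}+2k\exp(-k^{0.004}/2)\le n^{-\ln k}.
\]
The last step uses $\sqrt n<k\le\exp(n^{0.49})$.

For a good pair, $\prod_{j\le i}(1+e_j)=1+O(k^{-0.495})$ for all $i$. A violated constraint replaces a factor $1+e_j$ of this product by $e_j$. It follows that $|M_i|\le2$ for all $i$, and that $|2M_k-1-f_W(x)|\le\alpha$. Define
\[
g_W(x):=\begin{cases}(2M_k-1)/(1+\alpha)&\text{if $(x,W)$ is good},\\ f_W(x)&\text{otherwise}.\end{cases}
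\]
Then $1-2\alpha\le f_Wg_W\le1$ everywhere, so $\cD_{g_W}$ has Massart noise of rate $\alpha$.

\paragraph{The reference distribution.} Let $g_0(x):=(2(1-\mu(t_{\|x\|}))^k-1)/(1+\alpha)$. By \eqref{eq:mills}, $|(\ln\mu)'(t)|\le e^3t$. With probability $1-o(1)$ we have $|r-\sqrt n|\le\ln n$, and then
\[
|\ln(\mu(t_r)/\mu(\theta))|=O(\theta^2\ln n/\sqrt n)=o(1).
\]
Therefore $\|g_0\|_1=o(1)$.

\paragraph{Indistinguishability.} Telescoping gives
\[
M_k-(1-\mu)^k=-\sum_{i=1}^k(1-\mu)^{k-i}M_{i-1}\psi_r(z_i).
\]
Define $G_W$ by \eqref{eq:G} with $\chi_i=\frac12(1-\mu)^{k-i}\clip_2(M_{i-1})$ at typical radii, and put $\tilde g_W=g_0-4G_W/(1+\alpha)$. Then $\tilde g_W=g_W$ on good pairs, and $|\tilde g_W-g_W|\le6k$ always. By Markov's inequality, the set
\[
\cE:=\{W:\|g_W-\tilde g_W\|_1\le n^{-(\ln k)/2}\}
\]
has probability at least $1/2$. By Lemma~\ref{lem:hide}(ii) with $s=\lceil n^{0.995}\rceil$, the first hypothesis of Lemma~\ref{lem:sq} holds with
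\[
\tau=8k(6s/n)^{d/2}+n^{-(\ln k)/2}=n^{-\Omega(\log k)},\qquad\delta=k(s+1)e^{-s}.
\]
Since $\|g_0\|_1+\tau<0.02$, that lemma gives the theorem. \qed

\section{Hardness of SQ learning to arbitrary excess error}\label{sec:main}

We now prove the main lower bound. It assumes no relation among $n$, $k$ and $\eps$.

\begin{theorem}[Formal version of the lower bound in Theorem~\ref{thm:informal}]\label{thm:main}
There are absolute constants $c,c_0,\eps_0,n_0>0$ for which the following holds. Let $n\ge n_0$, $k\ge1$ and $0<\eps\le\eps_0$, and put
\[
D:=\ell+\frac{\min\{\ell,\ e^{c_0/\eps}\}}{\eps^2}.
\]
Consider any SQ algorithm that agnostically learns intersections of $k$ halfspaces over $\R^n$ to excess error $\eps$ under Gaussian marginals.
\begin{enumerate}
\item[(i)] It makes at least $e^{c\Lambda(n,D)}$ queries or a query of tolerance at most $e^{-c\Lambda(n,D)}$.
\item[(ii)] For every $s$ with $D\le s\le cn$, it makes at least $e^s$ queries or a query of tolerance at most $(s/n)^{cD}$.
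\end{enumerate}
\end{theorem}

We always have $D\ge\ell+1/\eps^2$. Thus part (ii) with $s=n^{0.99}$ implies the main theorem of \cite{HSSV}, without its $\log\log k$ factor. If $\eps\le c_0/\ln\ell$, then $D\ge\ell/\eps^2$.

The proof reduces the theorem to the construction of the following object.

\begin{definition}
A \emph{$(t,d,\kappa)$-witness} is a $d$-resilient function $\psi:\R\to[-1,1]$ with
\[
\int\psi^2\rho\le\beta(t)\qquad\text{and}\qquad\int_t^\infty\psi\rho\ge\kappa\beta(t).
\]
\end{definition}

Each facet contributes correlation about $\kappa\beta(t)$. The variance bound lets us add up about $1/\beta(t)$ of these contributions.

\begin{lemma}\label{lem:sum}
Let $4\le\theta^2\le\ell$. Suppose that a $(t,d,\kappa)$-witness is given, measurably in $t$, for each $t$ with $|t/\theta-1|\le2/\sqrt n$. Then there are $m\le\min\{k,Ce^{\theta^2}\}$ and a function $G_W$ as in Lemma~\ref{lem:hide} such that $g_W:=-G_W/2$ takes values in $[-1,1]$ and $\E_W\ip{f_W}{g_W}\ge c\kappa$.
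\end{lemma}

Lemma~\ref{lem:tail} will give witnesses with constant $\kappa$ and $d$ of order $t^2$. The next lemma gives witnesses of arbitrarily large degree.

\begin{lemma}\label{lem:fine}
Let $1\le t\le2n^{1/4}$, $J=\lceil t^2\rceil$ and $\eta>0$, and let $d$ be an integer. Suppose that
\[
t\eta(1+\ln J)\le\frac1{41}\qquad\text{and}\qquad2J\le d\le\min\Big\{\frac1{8\eta^2},\frac{\sqrt n}{4\eta}\Big\}.
\]
Then there is a $(t,d,t\eta/110)$-witness, depending measurably on $t$.
\end{lemma}

\subsection{Adding up the facets (Proof of Lemma~\ref{lem:sum})}

Let $I=[\sqrt n-1,\sqrt n+1]$, so that $\Pr[\|x\|\in I]\ge1/2$. For $r\in I$ we have $|t_r/\theta-1|\le2/\sqrt n$. Since $\theta^2\le\sqrt n$, this gives $t_r^2=\theta^2+O(1)$. By \eqref{eq:gauss}, all the values $\beta(t_r)$ with $r\in I$ are $\Theta(e^{-\theta^2/2}/\theta)$. Their maximum $\beta^*$ is at most $\beta(1.9)\le1/8$. Set
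\[
m:=\min\{k,\lfloor1/(8\beta^*)\rfloor\}.
\]
Then $m\le Ce^{\theta^2}$. Since $k\ge e^{\theta^2-4}$, we also have $c\le m\beta(t_r)\le1/8$ for all $r\in I$.

Let $\psi_r$ be the witness for $t_r$ if $r\in I$, and zero otherwise. With $r=\|x\|$, put
\[
S_j:=\sum_{i\le j}\psi_r(z_i),\qquad\chi_i:=\one\big[|S_j|\le1\text{ for all }j<i\big].
\]
Then $G_W$ is the sum stopped at its first exit from $[-1,1]$. Its increments are at most $1$ in absolute value, so $|G_W|\le2$.

Fix $x$ with $r\in I$, and take expectations over $W$. Write $f_W=2\prod_j\one[z_j\le t_r]-1$. The $z_j$ are independent, $\psi_r$ has mean zero, and $\chi_i$ does not depend on $z_i$. Hence $\E_WG_W(x)=0$ and
\[
\E_W[f_W(x)g_W(x)]=\Big(\int_{t_r}^\infty\psi_r\rho\Big)\sum_{i=1}^m\Pr\big[\chi_i=1\text{ and }z_j\le t_r\text{ for all }j\ne i\big].
\]
Kolmogorov's maximal inequality gives $\Pr[\chi_i=0]\le m\beta(t_r)\le1/8$. By \eqref{eq:mills}, some $z_j$ exceeds $t_r$ with probability at most $2m\beta(t_r)\le1/4$. The right side is therefore at least $\frac58m\kappa\beta(t_r)\ge c\kappa$. Since $g_W(x)=0$ for $r\notin I$, averaging over $x$ proves the lemma. \qed

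\subsection{A witness of large degree (Proof of Lemma~\ref{lem:fine})}

\paragraph{A decaying polynomial.} For odd $M$, the function $K_M(y)=\sin(M\arcsin y)/(My)$ is a polynomial of degree $M-1$. It satisfies $K_M(0)=1$ and $|K_M(y)|\le\min\{1,1/(M|y|)\}$ on $[-1,1]$. Let $M_l$ be the least odd integer that is at least $e^3dt\eta/l$, and put
\[
R(j):=\prod_{l=1}^JK_{M_l}(j/d).
\]
Then $\deg R\le e^3dt\eta(1+\ln J)+J<d$. If $|j|\le d$, each factor with $l\le t\eta|j|$ has absolute value at most $e^{-3}$. Thus
\begin{equation}\label{eq:R}
|R(j)|\le\exp\big(-3\min\{J,\lfloor t\eta|j|\rfloor\}\big).
\end{equation}

\paragraph{Discrete weights.} For integers $|j|\le d$ let
\[
\omega_j:=(-1)^jR(j)\binom{2d}{d+j}\Big/\binom{2d}d,
\]
and let $\omega_j=0$ otherwise. Then $\omega_0=1$. The finite difference of order $2d$ annihilates polynomials of degree less than $2d$, so
\begin{equation}\label{eq:moments}
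\sum_j\omega_jP(j)=0\qquad\text{whenever }\deg P\le d.
\end{equation}
Write $u=j\eta$. The ratio of binomial coefficients equals
\[
\prod_{i=1}^{|j|}\Big(1-\frac{2i-1}{d+i}\Big)\le e^{-j^2/(2d)}\le e^{-4u^2}.
\]
If $t|u|\le J$, then \eqref{eq:R} gives $|R(j)|\le e^{3-3t|u|}$. Otherwise $|u|>t$, so $3u^2\ge3t|u|$. In both cases $|\omega_j|\le e^{3-3t|u|-u^2}$. Moving $u$ by at most $\eta$ changes this exponent by at most $3t\eta+2d\eta^2+\eta^2\le1$. Hence
\begin{equation}\label{eq:envelope}
|\omega_j|\le e^{4-3t|u|-u^2}\qquad\text{whenever }|u-j\eta|\le\eta.
\end{equation}

\paragraph{The witness.} For $-d-1\le j\le d$ and $u\in(j\eta,(j+1)\eta]$, set
\[
\psi(t+u):=\frac{\omega_j-\omega_{j+1}}{2e^4}\cdot\frac{\rho(t)}{\rho(t+u)},
\]
and set $\psi=0$ elsewhere. On the support we have $t+|u|\le2n^{1/4}+\sqrt n/4+1\le\sqrt{n/2}$. So \eqref{eq:lower} and \eqref{eq:envelope} give
\[
|\psi(t+u)|\le e^{-t|u|}\le1,\qquad|\psi(t+u)|\,\rho(t+u)\le\rho(t)e^{-3t|u|}.
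\]
Multiplying these bounds and integrating gives $\int\psi^2\rho\le\beta(t)$. The sum over $j\ge0$ telescopes, so
\[
\int_t^\infty\psi\rho=\frac{\rho(t)\eta\,\omega_0}{2e^4}\ge\frac{t\eta}{110}\beta(t).
\]
Finally, let $\deg p\le d$, and let $P(j)=\int_{j\eta}^{(j+1)\eta}p(t+u)\,du$. This is a polynomial in $j$ of degree at most $d$. The integral $\int\psi p\rho$ is a multiple of $\sum_j\omega_j(P(j)-P(j-1))$, which vanishes by \eqref{eq:moments}. \qed

\subsection{Choosing the parameters (Proof of Theorem~\ref{thm:main})}

We first find $\theta$ and $d$ for which Lemma~\ref{lem:sum} applies and gives
\begin{equation}\label{eq:goal}
\E_W\ip{f_W}{g_W}\ge8\eps,\qquad d\ge c\min\{D,\sqrt{nD}\}.
\end{equation}
The constants are chosen in the order $C_1$ (large), $c_0$ (small), $\eps_0$ (small). In particular $e^{c_0/\eps}\ge4$. Below, $t$ ranges over the values with $|t/\theta-1|\le2/\sqrt n$.

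\emph{Case 1: $\ell\ge D/2$.} Take $\theta^2=\ell$ and $d=\lfloor\ell/(2\cdot10^4)\rfloor$. In this case $\ell\ge4/\eps_0^2$, so $d\ge cD$. Let $b$ be given by Lemma~\ref{lem:tail}. The function $\one[z>t]-b(z)$ is bounded by $C$. By \eqref{eq:gauss} and \eqref{eq:mills}, its second moment is at most $2\beta(t)+Ce^{-0.998t^2}\le C\beta(t)$, and its integral against $\rho$ over $(t,\infty)$ is at least $e^{-3}\beta(t)$. A constant multiple of it is therefore a $(t,d,c)$-witness. This gives \eqref{eq:goal} when $\eps_0$ is small.

\emph{Case 2: $\ell<D/2$.} Take $\theta^2=\min\{\ell,e^{c_0/\eps}\}$, so that $\theta^2/\eps^2\ge D/2$. Let
\[
\eta=\frac{C_1\eps}\theta,\qquad d=\Big\lfloor\min\Big\{\frac1{8\eta^2},\frac{\sqrt n}{4\eta}\Big\}\Big\rfloor.
\]
We check the hypotheses of Lemma~\ref{lem:fine}. First,
\[
t\eta(1+\ln\lceil t^2\rceil)\le2C_1\eps(2+c_0/\eps)\le1/41.
\]
Second, $\sqrt n\ge\theta^2\ge\theta$, so $d\ge c\theta^2/(C_1^2\eps)\ge2\lceil t^2\rceil$. The lemma gives $\kappa\ge C_1\eps/220$, and \eqref{eq:goal} follows when $C_1$ is large.

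\medskip
Let $\cE=\{W:\ip{f_W}{g_W}\ge4\eps\}$. Correlations are at most $1$, so \eqref{eq:goal} gives $\Pr[\cE]\ge4\eps$. For $W\in\cE$, a hypothesis with excess error at most $\eps$ satisfies $\ip h{g_W}\ge2\eps$. Apply Lemma~\ref{lem:sq} with $g_0=0$. If $\tau\le\eps$ and $\Pr[|\ip q{g_W}|>\tau]\le\delta$ for all $q$, then a learner whose tolerances are all at least $\tau$ makes $Q$ queries with
\begin{equation}\label{eq:Q}
Q+1\ge2\eps/\delta.
\end{equation}

\emph{Part (i).} Write $\Lambda=\Lambda(n,D)$ and $N=N_{d+1}$. If $D\ge n$, then $\Lambda(n,\sqrt{nD})\ge\frac n2\ln(1+D/n)\ge\Lambda/5$. So in all cases \eqref{eq:goal} gives
\[
\ln N\ge\tfrac12\Lambda(n-2,d+1)\ge c\Lambda.
\]
We next show that $m/\eps$ is negligible compared with $N$. Let $D'=\min\{D,\sqrt n\}$. Then $4\le\theta^2\le D'$ and $\Lambda\ge\frac12D'\ln n$. Also $\ln D\le D'+\Lambda/n$. This is clear if $D=D'$, and otherwise it follows from $\ln D\le\ln n+\ln(1+D/n)$. Since $1/\eps\le D$,
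\[
\ln(m/\eps)\le C+\theta^2+\ln D=O(\Lambda/\ln n).
\]
Thus $m/\eps\le N^{1/8}$ for large $n$. By Lemma~\ref{lem:hide}(i) we may take $\tau=\eps N^{-1/8}$ and $\delta=\eps N^{-3/8}$ in \eqref{eq:Q}. This proves (i).

\emph{Part (ii).} Here $D\le n$. Decreasing $d$ if necessary, we may assume $c_2D\le d\le D$ for an absolute constant $c_2>0$. Since $D\ge\eps_0^{-2}$ is large, $m/\eps\le CDe^D\le e^{2D}$. Apply Lemma~\ref{lem:hide}(ii) with $\lceil10s\rceil$ in place of $s$. If $s/n$ is below a small absolute constant, we may take
\[
\tau=m(66s/n)^{d/2}\le\eps\,(s/n)^{c_2D/4},\qquad\delta=m(10s+2)e^{-10s}\le\eps e^{-s}.
\]
Now \eqref{eq:Q} gives $Q\ge e^s$. \qed

\section{A matching SQ upper bound}\label{sec:upper}

The following theorem completes the proof of Theorem~\ref{thm:informal}.

\begin{theorem}\label{thm:upper}
For every $k\ge1$ and $0<\eps<1/2$, intersections of $k$ halfspaces are agnostically learnable to excess error $\eps$ under Gaussian marginals with SQ complexity $\exp(O(\Lambda(n,\ell/\eps^2)))$.
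\end{theorem}

The algorithm is a form of polynomial regression \cite{KKMS}. The degree bound of \cite{PSW} would give the theorem with an extra factor $\log(1/\eps)$ in the second argument of $\Lambda$. The next lemma avoids that factor.

\begin{lemma}\label{lem:approx}
For every intersection $f$ of $k$ halfspaces and every $d\ge1$, there is a polynomial $p$ of degree at most $d$ with $\|p\|_2\le1$ and $\|f-p\|_1\le C\sqrt{\ell/d}$.
\end{lemma}

We use two known facts. First, an intersection of $k$ halfspaces has Gaussian surface area at most $\Gamma:=\min\{\sqrt{2\ln k}+2,\,4n^{1/4}\}$. These bounds are due to Nazarov (see \cite{KOS}) and Ball \cite{Ball}. Second, let $\cL=-\Delta+x\cdot\nabla$, so that $\cL f^{=j}=jf^{=j}$. Waves for $\cL$ travel at unit speed: if $u\in L^2$ vanishes outside a closed set $A$, then $\cos(r\sqrt\cL)u$ vanishes outside the closed $|r|$-neighborhood of $A$ \cite{CGT,Sikora}.

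\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Write the intersection as $\{F\le0\}$, where $F(x)=\max_i(\ip{w_i}x-\theta_i)$ and the $w_i$ are unit vectors. Then $F$ is $1$-Lipschitz, $|\nabla F|=1$ almost everywhere, and every sublevel set of $F$ is an intersection of $k$ halfspaces. The coarea formula gives $\Pr[|F|\le r]\le2\Gamma r$.

For $r>0$, let $u=f-\cos(r\sqrt\cL)f$. The operator $\cos(r\sqrt\cL)$ fixes constants and is a contraction on $L^2$. Unit speed, applied to $f+1$ and to $f-1$, shows that $u$ vanishes outside $\{|F|\le r\}$. It also shows that on this set $u$ is unchanged when $f$ is replaced by $f\cdot\one[|F|\le3r]$. By Cauchy--Schwarz,
\[
\|u\|_1\le\sqrt{2\Gamma r}\cdot2\sqrt{6\Gamma r}\le7\Gamma r.
\]
Fix a smooth even function $\zeta:\R\to[0,1]$ supported in $[-1,1]$ with $\zeta(0)=1$. Write $\zeta(\xi)=\int\hat\zeta(s)\cos(s\xi)\,ds$, so that $\int\hat\zeta=1$. The polynomial $p=\sum_j\zeta(\sqrt{j/d})f^{=j}$ has degree at most $d$ and $\|p\|_2\le1$. Moreover,
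\[
\|f-p\|_1\le\int|\hat\zeta(s)|\,\big\|f-\cos\big(s\sqrt{\cL/d}\big)f\big\|_1\,ds\le\frac{7\Gamma}{\sqrt d}\int|s\hat\zeta(s)|\,ds\le C\sqrt{\ell/d}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\xi=\eps/8$. Choose $d=O(\ell/\eps^2)$ so that the error in Lemma~\ref{lem:approx} is at most $\xi$. Put $M=\binom{n+d}d$ and $B=2\sqrt M/\xi$. For each of the $M$ orthonormal Hermite polynomials $H$ of degree at most $d$, query $y\clip_B(H(x))/B$ with tolerance $B^{-2}$. Since $\|H-\clip_BH\|_1\le1/B$, this determines $\ip gH$ to within $2/B$. We obtain a linear estimate $A(p)$ of $\ip gp$ that is accurate to $\xi$ for all $p$ of degree at most $d$ with $\|p\|_2\le1$.

Among these $p$, choose one that maximizes $A(p)-\E(|p|-1)_+$. This needs no further queries. Let $f$ be any intersection of $k$ halfspaces, and let $p_f$ be its approximation from Lemma~\ref{lem:approx}. Then
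\[
\ip g{\clip_1p}\ge\ip gp-\E(|p|-1)_+\ge\ip g{p_f}-\E(|p_f|-1)_+-2\xi\ge\ip gf-4\xi.
\]
The function $\clip_1p$ is pointwise within $\xi$ of the average of $\sign(p-u)$ over a grid of $O(1/\xi)$ values $u\in[-1,1]$. Query the correlation of each of these hypotheses with tolerance $\xi$, and output the best. Its correlation is at least $\ip gf-7\xi$, so its excess error is at most $\eps$.

The number of queries and the inverse tolerance are polynomial in $M/\eps$, and $\ln(M/\eps)=O(\Lambda(n,\ell/\eps^2))$.
\end{proof}

\appendix

\section{Discussion}\label{sec:discussion}

\subsection{The SQ complexity of agnostically learning convex sets}

Every convex set is a limit in Gaussian measure of finite intersections of halfspaces. For $k\ge e^{\sqrt n}$ we have $\ell=\sqrt n$, and the algorithm of Theorem~\ref{thm:upper} does not depend on $k$. It therefore learns all convex sets. Together with Theorem~\ref{thm:main}(i), this gives the following.

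\begin{corollary}\label{cor:convex}
The SQ complexity of agnostically learning convex sets in $\R^n$ to excess error $\eps$ under Gaussian marginals is
\[
\begin{cases}
n^{\Theta(\sqrt n)}&\text{for each constant }\eps\le\eps_0,\\[2pt]
(2\eps^2\sqrt n)^{\Theta(\sqrt n/\eps^2)}&\text{for }n^{-1/4}\le\eps\le c/\log n,\\[2pt]
\big(2/(\eps^2\sqrt n)\big)^{\Theta(n)}&\text{for }0<\eps\le n^{-1/4}.
\end{cases}
\]
\end{corollary}

\subsection{On $L^1$ polynomial approximation at fixed error}

Theorem~\ref{thm:main} reaches $\ell/\eps^2$ only when $\eps=O(1/\log\ell)$. One might expect that a better witness would give $\log k/\eps^2$ for all $\eps$. For the standard hard example this is false. Let $\mathrm{Cube}_k$ be the set $[-t,t]^k$ of Gaussian measure $1/2$, as in \cite{HSSV}. In this subsection all norms are Gaussian.

\begin{proposition}\label{prop:cube}
There is an absolute constant $C$ such that, for each $0<\eps<1/2$ and all $k\ge k_0(\eps)$, some polynomial of degree at most $C\log(1/\eps)\log k$ is within $\eps$ of $\mathrm{Cube}_k$ in $L^1$.
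\end{proposition}

\begin{proof}
Let $z$ be standard normal with density $\phi$, and let $a(z)=\one[|z|>t]$. For large $k$ we have $\phi(t)/t\le\E a\le1/k$ and $t^2=(2+o(1))\ln k$. Hence $v=t(z-t)$ has density at most $e^{-v}/k$ on $\R$.

Fix $0<\xi\le1/4$. Polynomials are dense in $L^2(e^{-|v|/4}dv)$, because this measure has a finite exponential moment. So there is a polynomial $P$, independent of $k$, such that $E(v):=P(v)-e^{-3v/4}\one[v>0]$ satisfies $\int E^2e^{-|v|/4}dv\le\xi^2$. Consider the error
\[
e^{3v/4}P(v)-\one[z>t]=e^{3v/4}E(v).
\]
Its part on $v>0$ has $L^1$ norm at most $\frac1k\int_0^\infty|E|e^{-v/4}dv\le2\xi/k$. Its part on $v\le0$ has squared $L^2$ norm at most $\frac1k\int E^2e^{-|v|/2}dv\le\xi^2/k$.

In $e^{3v/4}=e^{-3t^2/4}e^{3tz/4}$, replace $e^{3tz/4}$ by its Taylor polynomial of degree $\lceil100t^2\rceil$. Since $\|z^j\|_4\le(4j)^{j/2}$, the $L^4$ error is at most $\sum_{j>100t^2}(2et/\sqrt j)^j\le Ce^{-50t^2}$. The norm $\|P(v)\|_4$ grows only polynomially in $t$, so the replacement adds $L^2$ error at most $\xi/\sqrt k$ for large $k$. Add the reflection in $z$ and subtract a constant. We obtain a polynomial $p$ of degree at most $C\log k$ with
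\[
p=a+e'+e'',\qquad\|e'\|_1\le4\xi/k,\qquad\|e''\|_2\le4\xi/\sqrt k,\qquad\E e''=0.
\]

Let $\sigma_j(a)$ be the $j$-th elementary symmetric polynomial in $a(x_1),\dots,a(x_k)$, and define $\sigma_j(p)$ similarly. The Bonferroni inequalities give
\[
\Big\|\prod_i(1-a(x_i))-\sum_{j\le R}(-1)^j\sigma_j(a)\Big\|_1\le\E\sigma_{R+1}(a)\le\frac1{(R+1)!}.
\]
Expand $\sigma_j(p)$ over the disjoint sets $S,T,U$ of coordinates that contribute $a,e',e''$ respectively. For fixed $S$ and $T$, the sum over $U$ is independent of the coordinates in $S\cup T$. Its terms are orthogonal, so its $L^2$ norm is at most $(4\xi)^{|U|}$. Summing over $S$ and $T$ of given sizes gives $L^1$ norm at most $(4\xi)^{|T|+|U|}$. Therefore $\|\sigma_j(p)-\sigma_j(a)\|_1\le4\xi(j+1)^2$.

Choose $R=O(\log(1/\eps))$ with $1/(R+1)!\le\eps/4$, and then $\xi=\eps/(16(R+1)^3)$. The polynomial $2\sum_{j\le R}(-1)^j\sigma_j(p)-1$ has the required properties.
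\end{proof}

We do not know whether a similar bound holds for every intersection of $k$ halfspaces. If it does, a restriction on $\eps$ in Theorem~\ref{thm:informal} is necessary.

\section{Supporting proofs for Section~\ref{sec:prelims}}\label{sec:support}

\subsection{From indistinguishability to hardness (Proof of Lemma~\ref{lem:sq})}

Write each query as $\varphi(x,y)=q_0(x)+yq(x)$, where $|q|\le1$. Its expectations under $\cD_{g_W}$ and $\cD_{g_0}$ differ by $\ip q{g_W-g_0}$. Consider the oracle for $\cD_{g_W}$ that returns the expectation under $\cD_{g_0}$ whenever this is a valid answer, and the true expectation otherwise.

Fix the random bits of the algorithm, and run it for at most $Q$ queries with exact answers from $\cD_{g_0}$. This produces at most $Q$ functions $q$ and a hypothesis $h$, which we choose arbitrarily if there is no output. None of them depends on $W$. Suppose that all of them have inner product at most $\tau$ in absolute value with $g_W-g_0$. Then the run against our oracle is the same run, and it fails because $\ip h{g_W}\le\|g_0\|_1+\tau$.

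By a union bound, the probability that $W\in\cE$ and the algorithm succeeds is at most $(Q+1)\delta$. Averaged over the random bits, this probability is at least $\frac23\Pr[W\in\cE]$. \qed

\subsection{Hiding facets one at a time (Proof of Lemma~\ref{lem:hide})}

Condition on $w_1,\dots,w_{i-1}$. Then $q'=q\chi_i$ is a fixed function from $\R^n$ to $[-1,1]$, and the $i$-th term of $\ip q{G_W}$ is $F(w_i)$, where
\[
F(w):=\E_x\big[q'(x)\,\psi_{\|x\|}(z(w,x))\big].
\]
By a union bound over $i$, it suffices to prove both bounds for $F(w)$ with $m=1$.

Write $x=ru$, where $u$ is uniform on the sphere and independent of $r$, and let $q_r(u)=q'(ru)$. Let $P_j$ be the orthonormal polynomials for $\rho$ with positive leading coefficients. By the addition formula \cite{DX}, $\sqrt{N_j}\,P_j(\sqrt n\ip wu)$ is the kernel of the projection onto spherical harmonics of degree $j$. Hence
\[
F^{=j}=N_j^{-1/2}\,\E_r\big[\hat\psi_r(j)\,q_r^{=j}\big],\qquad\text{where }\hat\psi_r(j)=\int\psi_rP_j\rho.
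\]
We have $|\hat\psi_r(j)|\le1$, and resilience gives $\hat\psi_r(j)=0$ for $j\le d$. By Jensen's inequality and Parseval's identity,
\begin{equation}\label{eq:energy}
F=\sum_{j>d}F^{=j},\qquad\sum_jN_j\|F^{=j}\|_2^2\le\E_r\|q_r\|_2^2\le1.
\end{equation}
In particular $\|F\|_2^2\le1/N_{d+1}$, and Chebyshev's inequality proves (i).

For (ii), put $\lambda=2es/n\le1/4$. For $d<j\le s$, apply Fact~\ref{fact:hyper}(b) with $p=2s/j\ge2$. With \eqref{eq:energy} it gives
\[
\|F^{=j}\|_p\le p^{j/2}(j/n)^{j/2}=(2s/n)^{j/2}.
\]
Markov's inequality then gives $\Pr[|F^{=j}|>\lambda^{j/2}]\le e^{-pj/2}=e^{-s}$. The remainder $\sum_{j>s}F^{=j}$ has second moment at most $1/N_s\le(s/n)^s$, so its absolute value exceeds $\lambda^{s/2}$ with probability at most $e^{-s}$. Outside these at most $s+1$ events,
\[
|F|\le\sum_{j>d}\lambda^{j/2}+\lambda^{s/2}\le2\lambda^{d/2}\le2(6s/n)^{d/2}.
\]
This proves (ii). \qed

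\end{document}
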